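\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{examp}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newenvironment{example}{\begin{examp}\rm}{\end{examp}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Square-Root Threshold for Randomly Biased\\ Belief Evolution in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a social network takes to settle when each of its
$n$ agents revises a binary belief, independently and with probability
$p\le 1/2$ in every round, according to a monotonic function of the
current beliefs. Suppose that the revision probability of disbelievers
is multiplied by a bias, drawn once and uniformly from $[1-\theta,1]$
after the network and the initial beliefs are chosen. For every fixed
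$0<\theta\le1/2$, we prove that the worst-case median convergence time
over all directed networks and monotonic functions is
$\exp(\Theta(np^2))$, up to factors polynomial in $n$ and $1/p$. So
for $p\ge n^{-O(1)}$ it is polynomial exactly when
$p=O(\sqrt{\log n/n})$. Majority rule on undirected networks already
attains the lower bound. Without any bias, the lower bound still
holds, and we prove the upper bound
$\mathrm{poly}(n,1/p)\exp(O(np^{3/2}))$. In that case a gap remains.
\end{abstract}

\section{Introduction}

Whether agents who influence one another ever stop changing their
minds is a basic question about multiagent systems. Think of the staff
of a company, discussing whether a rumored merger will go ahead. Every
day some of them reconsider the matter and adopt the view that prevails
among their contacts. Nobody decides who does so, and many may do so
on the same day.

Zhou \cite{Zhou13} formalized this process as random asynchronous
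belief evolution. He showed that it converges on every finite directed
network under majority rule, although synchronous evolution may cycle
forever. His argument uses only that the rule is monotonic, and he
proposed the random process as the realistic one. However, the argument
waits for chance to produce one particular sequence of revisions, so
it allows an exponential waiting time. It does not tell us how much
asynchrony is needed for an equilibrium to be seen in practice.

In this paper, we find how many agents can revise in the same round
before convergence becomes slow. Let each of $n$ agents revise with
probability $p\le1/2$. One might expect trouble as soon as $np$ is
large, since an agent can then miss many revisions made simultaneously
with her own. We show that much more is tolerated.

First, we let disbelievers be slightly more stubborn than believers,
by a common factor that is drawn at random from an arbitrarily short
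fixed interval. The network and the initial beliefs are arbitrary, but
are chosen before this factor. Then every monotonic evolution converges
with probability $0.99$ within $\mathrm{poly}(n,1/p)\exp(O(np^2))$
rounds (Theorem~\ref{smoothed}). Next, we construct an undirected
network on which majority rule needs $\exp(\Omega(np^2))/O(n)$ rounds,
for every factor in $[1/2,1]$ (Theorem~\ref{lower}). The critical
number of revisions per round is therefore of order $\sqrt{n\log n}$.
Neither directed ties nor more complicated monotonic rules can lower it.

We also treat Zhou's process exactly as he defined it, with no bias.
There we prove that the expected time is polynomial in $n$ and $1/p$
for up to $n^{1/3}$ revisions per round (Theorem~\ref{unbiased}). We
do not reach the square-root threshold in this case. Both upper bounds
allow each agent her own revision probability, up to $1/2$.

\section{Random Belief Evolution in Social Networks}

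We use the framework of \cite{Zhou13}. A {\em social network} is a
directed graph on a set $A$ of $n$ agents, with a loop at every agent.
A {\em belief profile} is a vector $x\in\{0,1\}^A$. Agent $a$ is a
{\em believer} if $x(a)=1$ and a {\em disbeliever} otherwise. We order
profiles coordinatewise, identify a profile with its set of believers,
and write $|x|$ for their number.

Each agent has a {\em belief evolution function}
$f_a:\{0,1\}^A\to\{0,1\}$, and $f=(f_a)_{a\in A}$. Throughout, $f$ is
{\em monotonic}: $x\le y$ implies $f(x)\le f(y)$. Nothing else is
assumed. Under {\em majority rule}, $f_a(x)$ is the more frequent
belief among the out-neighbors of $a$, herself included, and is $x(a)$
in case of a draw. An {\em equilibrium} is a profile $z$ with $f(z)=z$.

\begin{definition}[Random belief evolution]
Let $p_a\in(0,1/2]$ for each agent $a$, and let $\rho\in[1/4,5/4]$. In
each round of the {\em random belief evolution with bias $\rho$}, the
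agents decide independently whether to revise. A believer $a$ does so
with probability $p_a$, and a disbeliever $a$ with probability
$\rho p_a$. If the round starts at $x$, each revising agent $a$ adopts
$f_a(x)$. The {\em convergence time} $\tau$ is the first time at which
the profile is an equilibrium.
\end{definition}
The case $\rho=1$ is Zhou's process. We put
\[
p_*=\min_a p_a,\qquad s=\sum_a p_a^2,\qquad \kappa=\sum_a p_a^{3/2}.
\]
The letters $C$ and $c$ denote positive absolute constants.

It is convenient to give each agent two independent coins in round
$t$: an {\em up coin} $\alpha_t(a)$, equal to $1$ with probability
$\rho p_a$, and a {\em down coin} $\beta_t(a)$, equal to $1$ with
probability $p_a$. The evolution is then
$X_{t+1}=F(X_t;\alpha_t,\beta_t)$, where
\[
F(x;\alpha,\beta)(a)=
\begin{cases}
x(a)\vee\alpha(a) & \text{if } f_a(x)=1,\\
x(a)\wedge\neg\beta(a) & \text{if } f_a(x)=0.
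\end{cases}
\]
The map $F$ is increasing in $x$ and in $\alpha$, and it fixes every
equilibrium. We can run all biases with {\em common coins}, by letting
$\alpha_t(a)=1$ iff $\xi_t(a)\le\rho p_a$ for independent uniform
variables $\xi_t(a)\in[0,1]$. Then a larger bias and a larger initial
profile give a larger profile at all times.

We say that $x$ is {\em descending} if $f(x)\le x$. The next fact is
the decreasing phase of Zhou's argument.

\begin{proposition}\label{descending}
From a descending profile, $\E\tau\le n/p_*$ for every bias.
\end{proposition}
\begin{proof}
If $x$ is descending, the next profile $x'$ satisfies
$f(x)\le x'\le x$. Hence $f(x')\le f(x)\le x'$, so $x'$ is descending.
Until an equilibrium is reached, $|x|$ drops in each round with
probability at least $p_*$.
\end{proof}

Our first tool compares an ordinary round with a {\em down round}
$x\mapsto F(x;0,\beta)$, in which nobody becomes a believer. Let $W$
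and $W^-$ be their transition operators, acting on real functions of
the profile. Both preserve increasing functions. Let $g(x)=|x|$ and
$u_j=W^jg$, so that $u_j(x)$ is the expected number of believers $j$
rounds after $x$. The following proposition shows that the effect of a
single down round does not fade as long as the evolution goes on.

\begin{proposition}\label{exchange}
Let $Y$ be the evolution with bias $\rho$ from $y$. For all $j\ge0$,
\[
(W-W^-)u_j(y)\ \ge\ \rho p_*\Pr(Y_j\text{ is not descending}).
\]
\end{proposition}
\begin{proof}
We first show that $W^-Wv\le WW^-v$ for increasing $v$. Take
independent coins $\alpha,\beta,\beta'$ and set
\begin{align*}
x_1&=F(x;\alpha,\beta), & x_2&=F(x_1;0,\beta'),\\
y_1&=F(x;0,\beta), & y_2&=F(y_1;\alpha,\beta').
\end{align*}
Then $WW^-v(x)=\E v(x_2)$ and $W^-Wv(x)=\E v(y_2)$, so it suffices to
check that $y_2\le x_2$. Note that $y_1\le x$ and $y_1\le x_1$. There
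are two cases for an agent $a$.
\begin{itemize}
\item $f_a(y_1)=1$. Then $f_a(x)=f_a(x_1)=1$, and both $y_2(a)$ and
$x_2(a)$ equal $x(a)\vee\alpha(a)$.
\item $f_a(y_1)=0$. Then
$y_2(a)=y_1(a)\wedge\neg\beta'(a)\le x_1(a)\wedge\neg\beta'(a)\le x_2(a)$.
\end{itemize}
By induction, $W^-W^jg\le W^jW^-g$, and so
$(W-W^-)u_j\ge W^j(W-W^-)g$. Finally, $(W-W^-)g(x)$ is the sum of
$\rho p_a$ over the agents with $x(a)=0$ and $f_a(x)=1$. This is at
least $\rho p_*$ unless $x$ is descending.
\end{proof}

\section{Convergence Time under Monotonic Functions}

The number of believers lies between $0$ and $n$, so the effect in
Proposition~\ref{exchange} cannot be felt too many times. The
difficulty is that a down round is very rare: it can have probability
$\exp(-\Theta(np))$. We will imitate one at a much lower cost, by
spreading a small handicap over the preceding $1/p$ or so rounds.

Let $K_a$ be the power of two with $1/(4p_a)<K_a\le1/(2p_a)$, and let
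$K=\max_aK_a$. A {\em window} consists of $K$ consecutive rounds,
numbered $0,\dots,K-1$. For agent $a$, we cut it into {\em blocks} of
$K_a$ rounds.

\begin{definition}[Early and late chances]
Let $X$ be a sequence of profiles over a window, and let $\ell_a\ge8$
be integers. A {\em spell} of $a$ is a maximal run of rounds $t$ within
one of her blocks for which $X_t(a)=0$. Round $t$ is a {\em chance} of
$a$ if $X_t(a)=0$ and $f_a(X_t)=1$. The first $\ell_a$ chances in a
spell are {\em early}, and the others are {\em late}. We write $E_k$
for the set of agents with an early chance in round $k$.
\end{definition}

\begin{example}
Let $\ell_a=8$, and suppose that $a$ disbelieves throughout a block
of $64$ rounds while $f_a(X_t)=1$ exactly in the even rounds. Her
chances in rounds $0,2,\dots,14$ are early. Her other $24$ chances are
late.
\end{example}

Early chances are scarce. In a random evolution, each spell either
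starts its block or follows a round of the block with $\beta_t(a)=1$.
The expected number of early chances of $a$ in a block is therefore at
most $\ell_a(1+p_aK_a)\le3\ell_a/2$. In particular,
\begin{equation}\label{scarce}
\frac1K\sum_{k<K}\Pr(a\in E_k)\ \le\ \frac{3\ell_a}{2K_a}\ \le\ 6\ell_ap_a .
\end{equation}

Late chances, on the other hand, can be paid for in advance. To say
how, we split each up coin as $\alpha_t(a)=\alpha'_t(a)\vee\alpha''_t(a)$,
where the two parts are independent and
$\Pr(\alpha''_t(a)=1)=\gamma_a$.

\begin{proposition}\label{reserve}
Assume that $\ell_a\gamma_a\ge8p_a$ for all $a$, and fix $k<K$. Let
$X$ and $Y$ start at the same profile and share their down coins. Let
$Y$ use the up coins $\alpha$. For each $a$ and $t$, let $X$ use either
$\alpha_t(a)$ or $\alpha'_t(a)$, the choice being determined by
$X_0,\dots,X_t$. Suppose that $X$ uses $\alpha'_t(a)$ at every early
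chance $t<k$ of $a$ that is in the same block as $k$. (Chances refer
to $X$.)

Then for any numbers $r_a\in[0,2p_a]$ there is a random set $S$ of
agents with a late chance in round $k$, depending only on the coins
before round $k$ and on auxiliary randomness, such that
\begin{enumerate}
\item given $X_0,\dots,X_k$, each agent $a$ with a late chance in round
$k$ belongs to $S$ independently with probability $r_a$;
\item $F(X_k;0,\beta_k)\vee S\le F(Y_k;0,\beta_k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By monotonicity, $X_t\le Y_t$ for all $t\le k$. Fix a value of the
trajectory $X_0,\dots,X_k$. Let $a$ have a late chance in round $k$,
and consider her spell containing $k$. Let $R_a$ be the event that
$\alpha''_t(a)=1$ at some early chance $t$ of this spell, and that
$\beta_t(a)=0$ in all rounds $t<k$ of the spell.

The event that $X$ follows the given trajectory constrains only three
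kinds of coins: $\alpha'_t(a)$ at the chances where $X$ uses it,
$\alpha_t(a)$ at the other chances, and $\beta_t(a)$ in rounds with
$X_t(a)=1$. These are independent of the coins in the events $R_a$.
Hence, given the trajectory, the events $R_a$ are independent and
\[
\Pr(R_a\mid X_0,\dots,X_k)\ \ge\ (1-e^{-8p_a})(1-p_aK_a)\ \ge\ 2p_a .
\]
For the last step, a late chance requires $K_a>8$. So $p_a<1/16$ and
$1-e^{-8p_a}\ge6p_a$, while $p_aK_a\le1/2$. We obtain $S$ by
independently thinning the set of agents for which $R_a$ occurs. This
gives the first claim.

Let $a\in S$. At an early chance $t$ of the spell with
$\alpha''_t(a)=1$, we have $f_a(Y_t)\ge f_a(X_t)=1$, so $Y_{t+1}(a)=1$.
Her down coins are then $0$ before round $k$, so $Y_k(a)=1$. Also
$f_a(Y_k)\ge f_a(X_k)=1$. Thus $a$ is a believer in $F(Y_k;0,\beta_k)$.
The second claim follows, since $F$ is increasing.
\end{proof}

For the early chances we need a consequence of the Moore--Shannon
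inequality \cite{MS56}. We include the proof.

\begin{proposition}\label{thinning}
Let $E\subseteq A$, and let $S_\sigma$ contain each $a\in E$
independently with probability $\sigma p_a$. Let
$1/4\le\rho<\rho'\le5/4$, $\eta=\rho'-\rho$ and
$0<\pi\le\exp(-2\sum_{a\in E}p_a)$. For every increasing function $v$,
\[
\E v(S_{\rho'})-\E v(S_\rho)\ \ge\
\frac{\pi\eta}{2}\,\bigl(\E v(S_{\rho'})-v(\emptyset)\bigr).
\]
\end{proposition}
\begin{proof}
By linearity, we may take $v$ to be the indicator of an increasing
event with $v(\emptyset)=0$. Let $h(\sigma)=\E v(S_\sigma)$, and let
$I_a$ be the probability that $a$ is pivotal. Russo's formula gives
$h'=\sum_ap_aI_a$. The Poincar\'e inequality for product measures gives
$h(1-h)\le\sum_a\sigma p_aI_a=\sigma h'$. For $\sigma\le5/4$ we have
$1-\sigma p_a\ge e^{-2p_a}$, so $1-h\ge\Pr(S_\sigma=\emptyset)\ge\pi$.
Therefore $h'\ge\frac45\pi h$, and
$h(\rho)\le e^{-4\pi\eta/5}h(\rho')\le(1-\pi\eta/2)h(\rho')$.
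\end{proof}

Now we come to the main step. Two evolutions with different biases may
both keep oscillating. We show that, even so, an equilibrium soon
comes to lie between them.

\begin{definition}[Separation]
Two evolutions $X\le X'$ with common coins are {\em separated} at time
$t$ if $X_t\le z\le X'_t$ for some equilibrium $z$.
\end{definition}
As $F$ is increasing and fixes $z$, the same $z$ then separates them
at all later times.

\begin{proposition}\label{separation}
Let $X$ and $X'$ have biases $\rho<\rho'$, common coins, and initial
profiles $X_0\le X'_0$. Let $\eta=\rho'-\rho$ and $0<\delta<1$. With
probability at least $1-\delta$, they are separated after
\[
\bigl\lceil 8\ln(1/\delta)\bigr\rceil\cdot
\Bigl\lceil\frac{20n}{\eta p_*^2}\,e^{216s/\eta}\Bigr\rceil
\]
rounds.
\end{proposition}
\begin{proof}
By the Markov property, it suffices to show that the second factor is
enough time for separation with probability $1/8$. Put
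\[
\pi=e^{-216s/\eta},\qquad M=\lceil32n/(\pi\eta p_*)\rceil,\qquad H=MK.
\]
For $0\le i\le M$, let $Z^i$ start at $X_0$ and use the common coins,
with bias $\rho$ in the first $i$ windows and bias $\rho'$ afterwards.
Then $X\le Z^{i+1}\le Z^i\le X'$. So for some $i<M$,
\begin{equation}\label{small}
D:=\E|Z^i_H|-\E|Z^{i+1}_H|\ \le\ n/M .
\end{equation}
We show that this $Z^i$ is likely to converge.

Condition on the profile $y=Z^i_{iK}=Z^{i+1}_{iK}$, and count time from
$iK$. Write $Y$ for $Z^i$ and $\hat X$ for $Z^{i+1}$. In the next window
we can realize them with up coins $\alpha=\alpha'\vee\alpha''$ and
$\alpha'$ respectively, where $\gamma_a=\eta p_a/(1-\rho p_a)\ge\eta p_a$.
Take $\ell_a=\lceil8/\eta\rceil\le9/\eta$, and let chances refer to
$\hat X$. By (\ref{scarce}) and Markov's inequality, there is a
$k=k(y)<K$ for which the event
\[
G=\Bigl\{\sum_{a\in E_k}p_a\le108s/\eta\Bigr\}
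\]
has probability at least $1/2$.

Let $j=H-iK-k-1$, and let $u=u_j$ be defined for the bias $\rho'$.
Given $y$, the mean of $|Z^i_H|$ is $\E u(Y_{k+1})$. The mean of
$|Z^{i+1}_H|$ is at most $\E u(\hat X_{k+1})$, since raising the bias
after round $k$ can only raise it.

Take $S$ from Proposition~\ref{reserve} with $r_a=\rho p_a$, and let
\[
S_\rho=E_k\cap\alpha'_k,\qquad S_{\rho'}=E_k\cap\alpha_k,\qquad
B=F(Y_k;0,\beta_k).
\]
The profile $\tilde X=F(\hat X_k;0,\beta_k)\vee S\vee S_\rho$ has the
same law as $\hat X_{k+1}$. Indeed, $S$ supplies the revisions at late
chances and $S_\rho$ those at early chances. Moreover,
\[
\tilde X\ \le\ B\vee S_\rho\ \le\ B\vee S_{\rho'}\ \le\ Y_{k+1},
\]
where the last inequality holds because $f_a(Y_k)=1$ for $a\in E_k$.

Write $\E_k$ and $\Pr_k$ for conditioning on all coins before round
$k$. On $G$, condition also on $\beta_k$, and apply
Proposition~\ref{thinning} to $v=u(B\vee\cdot)$. Averaging over
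$\beta_k$, and then using Proposition~\ref{exchange}, we get
\begin{align*}
\E_k[u(Y_{k+1})-u(\tilde X)]
&\ge\E_k[u(Y_{k+1})-u(B\vee S_{\rho'})]
 +\tfrac{\pi\eta}2\,\E_k[u(B\vee S_{\rho'})-u(B)]\\
&\ge\tfrac{\pi\eta}2\,\E_k[u(Y_{k+1})-u(B)]\\
&\ge\tfrac{\pi\eta p_*}8\,{\Pr}_k(Y_{k+j}\text{ is not descending}).
\end{align*}
Outside $G$, the left side is nonnegative. Since $Y_{k+j}=Z^i_{H-1}$,
averaging over everything gives
\[
D\ \ge\ \frac{\pi\eta p_*}{8}
\Bigl(\frac12-\Pr(Z^i_{H-1}\text{ is descending})\Bigr).
\]
By (\ref{small}), the last probability is at least $1/4$. By
Proposition~\ref{descending} and Markov's inequality, $Z^i$ is at an
equilibrium at time $H+\lceil2n/p_*\rceil\le20n/(\pi\eta p_*^2)$ with
probability at least $1/8$. This equilibrium separates $X$ and $X'$.
\end{proof}

Separation alone does not give convergence, and its cost $e^{216s/\eta}$
grows as the two biases approach each other. However, once an evolution
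is trapped between two equilibria, only the agents on which they differ
still count towards $s$. For most biases, this reduces $s$ as fast as
we reduce $\eta$.

\begin{theorem}\label{smoothed}
Fix a monotonic $f$, probabilities $p_a\in(0,1/2]$, an initial profile,
and numbers $0<\theta\le1/2$ and $0<\varepsilon<1$. Draw the bias
$\rho$ uniformly from $[1-\theta,1]$. With probability at least
$1-\varepsilon$, over both the bias and the revisions,
\[
\tau\ \le\ \Bigl(\frac{n}{\varepsilon\theta p_*}\Bigr)^{C}
\exp\Bigl(\frac{C}{\varepsilon\theta}\sum_ap_a^2\Bigr).
\]
\end{theorem}
\begin{proof}
For $\sigma\in[1/4,5/4]$, let $X^\sigma$ be the evolution with bias
$\sigma$ from the given profile. All of these use common coins,
independent of $\rho$. Put
\[
w(x)=\sum_ap_a^2x(a),\qquad \lambda=\frac{12s}{\varepsilon\theta},
\qquad \eta_i=\theta2^{-i-1}.
\]
Let $I$ be the least integer with $2^I>12s/(\varepsilon p_*^2)$. As
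$s\le n/4$, we have $\eta_I\ge\varepsilon\theta p_*^2/(12n)$. Cut time
into stages $0,\dots,I-1$, each of length
\[
\bigl\lceil8\ln(4I/\varepsilon)\bigr\rceil\cdot
\Bigl\lceil\frac{20n}{\eta_Ip_*^2}\,e^{864\lambda}\Bigr\rceil .
\]
Their total length $H$ is within the claimed bound. We show that
$X^\rho_H$ is an equilibrium with probability at least $1-\varepsilon$.

{\bf Trapping.} We try to find profiles $z_i^-\le z_i^+$ such that,
from the start of stage $i$ on,
\begin{equation}\label{trap}
z_i^-\le X^\sigma_t\le z_i^+\qquad\text{whenever }|\sigma-\rho|\le\eta_i .
\end{equation}
For $i=0$ we take the all-$0$ and all-$1$ profiles. For $i\ge1$ they
will be equilibria. In either case, $f$ maps the set of profiles between
$z_i^-$ and $z_i^+$ into itself. It therefore induces a monotonic system
on the agents where $z_i^-$ and $z_i^+$ differ, whose equilibria are
equilibria of $f$. The parameter $s$ of this system is
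$s_i=w(z_i^+)-w(z_i^-)$.

Stage $i$ is {\em attempted} if all earlier stages succeeded and
$s_i\le4\lambda\eta_{i+1}$. It {\em succeeds} if it is attempted and,
at its end, the evolutions with biases $\rho-\eta_i$ and
$\rho-\eta_{i+1}$ are separated, as are those with biases
$\rho+\eta_{i+1}$ and $\rho+\eta_i$. We then choose separating
equilibria by some fixed rule and call them $z_{i+1}^-$ and $z_{i+1}^+$.
They satisfy (\ref{trap}) for $i+1$, and
\begin{equation}\label{width}
s_{i+1}\ \le\ w(X_H^{\rho+\eta_i})-w(X_H^{\rho-\eta_i}),
\end{equation}
because separation lasts forever.

Whether a stage is attempted is known at its start, and both pairs of
biases differ by $\eta_{i+1}$. So Proposition~\ref{separation}, applied
to the induced system, shows that an attempted stage fails with
conditional probability at most $\varepsilon/(2I)$. (If $s_i=0$, it
cannot fail.) Hence, with probability at least $1-\varepsilon/2$, no
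attempted stage fails.

{\bf Most biases are regular.} Fix the coins. The function
$\varphi(\sigma)=w(X_H^\sigma)$ is nondecreasing, takes values in
$[0,s]$, and does not depend on $\rho$. Call $\rho$ {\em regular} if
\[
\varphi(\rho+\eta_i)-\varphi(\rho-\eta_i)\le\lambda\eta_i
\qquad\text{for all }0\le i<I .
\]
An irregular point is the center of an open interval whose length is
less than $2/\lambda$ times the increment of $\varphi$ between its
endpoints. A compact set of irregular points is covered by finitely
many such intervals. By the Vitali covering lemma, it is also covered
by the threefold enlargements of a disjoint subfamily. The increments
of $\varphi$ over this subfamily sum to at most $s$. So the irregular
points have measure at most $6s/\lambda$, and $\rho$ is irregular with
probability at most $6s/(\lambda\theta)=\varepsilon/2$.

{\bf Convergence.} Suppose that $\rho$ is regular and that no attempted
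stage fails. Stage $0$ is attempted, since
$s_0=s\le\lambda\theta=4\lambda\eta_1$. If stage $i$ succeeds, then
(\ref{width}) gives $s_{i+1}\le\lambda\eta_i=4\lambda\eta_{i+2}$, so
the next stage, if any, is attempted. Thus all stages succeed, and
$s_I\le\lambda\eta_{I-1}<p_*^2$. This forces $z_I^-=z_I^+$, and by
(\ref{trap}) this equilibrium equals $X^\rho_H$.
\end{proof}

Theorem~\ref{smoothed} says nothing about any single bias, such as
$\rho=1$. For this case we have to find the handicap among the chance
fluctuations of the evolution itself. A relative handicap $\eta$ on the
early chances costs about $np\eta$ in the exponent, while silencing the
early chances of the last round costs about $np^2/\eta$. We take
$\eta=\sqrt p$.

\begin{theorem}\label{unbiased}
For every monotonic $f$, all $p_a\in(0,1/2]$ and every initial profile,
the evolution with $\rho=1$ satisfies
\[
\E\tau\ \le\ \frac{Cn^2}{p_*^3}\exp\Bigl(C\sum_ap_a^{3/2}\Bigr).
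\]
\end{theorem}
\begin{proof}
Take $\gamma_a=p_a^{3/2}$ and
$\ell_a=\lceil8/\sqrt{p_a}\rceil\le9/\sqrt{p_a}$. The probability $p'_a$
that $\alpha'_t(a)=1$ satisfies $p_a-p'_a=\gamma_a(1-p'_a)$, so
$p'_a\ge p_a/4$.

{\bf One window.} Let $Y$ be the evolution from a profile $y$, and let
$P$ be its law. For a trajectory and $k<K$, let $N_a$ be the number of
early chances $t<k$ of $a$ in the same block as $k$, and put
\[
c_k=\sum_ap_a^2N_a+\sum_{a\in E_k}p_a .
\]
Under $P$, the first sum has mean at most $13.5\kappa$. By
(\ref{scarce}), the mean of the second, averaged over $k$, is at most
$54\kappa$. So we can fix $k=k(y)$ such that the set of trajectories
$G=\{c_k\le135\kappa\}$ has $P(G)\ge1/2$.

Let $X$ use $\alpha'$ exactly at the chances counted by the $N_a$ on
its own trajectory, and $\alpha$ elsewhere. Take $S$ from
Proposition~\ref{reserve} with $r_a=p_a$. Then
\[
\tilde X:=F(X_k;0,\beta_k)\vee S\ \le\ B:=F(Y_k;0,\beta_k).
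\]
Let $Q$ be the law of $(X_0,\dots,X_k,\tilde X)$. Under both $P$ and $Q$,
the agents move independently given the past, and their probabilities
differ in only two ways. At the counted chances, $Q$ has $p'_a$ in place
of $p_a$. At the early chances of round $k$, it has $0$ in place of $p_a$.

Let $\Lambda_t$ be the likelihood ratio $dQ/dP$ for the first $t$
rounds. It is a product of factors, one for each such chance. Under $P$
and given the past, a factor of the first kind and its reciprocal have,
respectively, second moment and mean
\[
1+\frac{(p_a-p'_a)^2}{p_a(1-p_a)}\le1+2p_a^2,\qquad
1+\frac{(p_a-p'_a)^2}{p'_a(1-p'_a)}\le1+4p_a^2 .
\]
A factor of the second kind has second moment $1/(1-p_a)\le1+2p_a$.
Conditioning round by round, we obtain
$\E_P[\Lambda_{k+1}^2e^{-2c_k}]\le1$ and
$\E_P[\Lambda_k^{-1}e^{-4c_k}]\le1$. With the Cauchy--Schwarz
inequality, these give
\begin{equation}\label{tilt}
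\E_P[\Lambda_{k+1}^2\mathbf 1_G]\le e^{270\kappa},\qquad
Q(G)\ge\frac{P(G)^2}{\E_P[\Lambda_k^{-1}\mathbf 1_G]}
\ge q:=\tfrac14e^{-540\kappa}.
\end{equation}

Let $j\ge0$ and $u=u_j$. Let $\bar u$ and $\varsigma$ be the mean and
standard deviation of $u(Y_{k+1})$. Below, $\mathbf 1_G$ indicates that
the trajectory of $X$ lies in $G$. This is decided before round $k$, so
Proposition~\ref{exchange}, (\ref{tilt}) and Cauchy--Schwarz yield
\begin{align}
p_*\bigl(q-\Pr(Y_{k+j}\text{ is descending})\bigr)
&\le\E[\mathbf 1_G(u(Y_{k+1})-u(B))]\notag\\
&\le\E|u(Y_{k+1})-\bar u|+\E[\mathbf 1_G|u(\tilde X)-\bar u|]\notag\\
&\le2e^{135\kappa}\varsigma .\label{variance}
\end{align}

{\bf Many windows.} Now run $Y$ for $H=MK$ rounds, where
$M=\lceil(2ne^{135\kappa}/(p_*q))^2\rceil$. The martingale
$u_{H-t}(Y_t)$ ends at $|Y_H|\in[0,n]$. So the variances of its
increments over the $M$ windows sum to at most $n^2/4$, and in some
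window, starting at time $iK$, the variance is at most $n^2/(4M)$.

Apply (\ref{variance}) with $y=Y_{iK}$ and $j=H-iK-k(y)-1$. Then
$\varsigma^2$ is the conditional variance of the increment of the
martingale over an initial part of this window. Hence
$\E\varsigma\le n/(2\sqrt M)$, and averaging over $y$ shows that
$Y_{H-1}$ is descending with probability at least $q/2$.

This holds from every initial profile. By
Proposition~\ref{descending}, $\E\tau\le2H/q+n/p_*$, which is at most
$Cn^2p_*^{-3}e^{1890\kappa}$.
\end{proof}

\section{Majority Rule as the Worst Case}

In this section all $p_a$ equal $p$. We show that the exponent $np^2$
in Theorem~\ref{smoothed} is needed even for majority rule with
symmetric ties. We use a ring of about $1/p$ layers, around which a
pulse moves by one layer per round. About $np^2$ agents change their
beliefs in the layer that carries the pulse. Ending the pulse requires
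a large deviation in a count of that order.

\begin{theorem}\label{lower}
For every $n$ and $p\in(0,1/2]$, there are an undirected network with
$n$ agents and an initial profile such that, under majority rule with
any bias $\rho\in[1/2,1]$,
\[
\Pr(\tau\le t)\ \le\ 2n(t+2)\,e^{-cnp^2}\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
By choosing $c$ small, we may assume that $np^2$ exceeds any given
constant. Put
\[
b=2^{19},\qquad L=\lceil32/p\rceil+1,\qquad
d=\Bigl\lfloor\frac{n-2}{4Lb}\Bigr\rfloor,\qquad h=\lfloor pd/4\rfloor .
\]
Since $L\le33/p$, the number $pd$ is at least a constant multiple of
$np^2$, and so is as large as we need.

{\bf The network.} For $j\in\mathbb Z_L$ there are two {\em layers}
$U_j$ and $V_j$, each made of $b$ {\em cells} of $d$ agents. We join
$U_j$ completely to $V_j$. We join the $i$th cell of $U_j$ completely
to the $i$th cell of $U_{j+1}$, and likewise for $V_j$ and $V_{j+1}$.

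The remaining agents form two cliques, each of size at least $Lbd+1$,
one of disbelievers and one of believers. Every agent in the $U$-layers
is joined to $bd-2d+2h$ members of the first clique. Every agent in the
$V$-layers is joined to the same number in the second. A clique member
has at most $Lbd$ neighbors outside her clique, so she never changes her
belief.

Say that an agent is {\em excited} if she is a believer in a $U$-layer
or a disbeliever in a $V$-layer. For $a\in U_j\cup V_j$, let $\Delta_a$
be the number of excited agents in the two cells joined to her in layers
$j\pm1$, minus the number in the other layer of index $j$. Counting
votes, the belief that would make $a$ excited leads by
$2(\Delta_a-h)\pm1$, where the last term is her own vote. So majority
rule tells her to be excited if $\Delta_a\ge h+1$, and not to be if
$\Delta_a\le h-1$.

{\bf The ideal evolution.} Consider the process with the same coins in
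which, in round $t$, the agents in $U_t\cup V_t$ are told to be excited
and those in all other layers are told not to be. Its agents are
independent. An agent who is told to change does so with a probability
in $[p/2,p]$.

At time $t$, let the {\em age} of layer $j$ be the $r\in\{1,\dots,L\}$
with $r\equiv t-j\pmod L$. We claim that the expected fraction $\mu$ of
excited agents in a cell of age $r$ always satisfies
\begin{equation}\label{ages}
\tfrac p2(1-p)^{r-1}\ \le\ \mu\ \le\ 2p(1-p/2)^{r-1}.
\end{equation}
Initially we excite $\lceil\frac12pd(1-p)^{r-1}\rceil$ agents in each
cell of age $r$. This satisfies (\ref{ages}) when $pd$ is large, as
$(1-p/2)^{L-1}\ge e^{-33}$. If $r<L$, a round multiplies $\mu$ by a
factor in $[1-p,1-p/2]$. If $r=L$, then $\mu\le p$, and the round takes
$\mu$ into $[p/2,2p]$. This proves the claim.

Now let $a$ be in a layer of age $r$. There are three cases.
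\begin{itemize}
\item $r=L$. The preceding layer has age $1$, so
$\E\Delta_a\ge pd/2-2be^{-16}pd\ge3pd/8$.
\item $r<L$ and $p(r-1)\le8$. Since $1-p\ge4^{-p}$, we have
$\E\Delta_a\le4pd-\frac12b\,4^{-8}pd=0$.
\item $r<L$ and $p(r-1)>8$. The two adjacent layers have ages $r\pm1$,
so $\E\Delta_a\le4pd\,e^{-p(r-2)/2}\le4e^{-15/4}pd\le pd/8$.
\end{itemize}
Each $\Delta_a$ is a signed sum of independent indicators, with
variance at most $(2b+4)pd$. By Bernstein's inequality,
$|\Delta_a-\E\Delta_a|\le pd/16$ except with probability $2e^{-cnp^2}$.
If this holds and $pd\ge32$, then $\Delta_a\ge h+1$ in the first case,
and $\Delta_a\le h-1$ in the other two.

{\bf The real evolution.} By a union bound, except with probability
$2n(t+2)e^{-cnp^2}$, majority rule applied to the ideal profile gives
exactly the ideal instructions at all times $0,\dots,t+1$. The real
evolution then equals the ideal one up to time $t+1$. The instructions
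at times $t$ and $t+1$ differ, so the profiles at these times differ.
Hence $\tau>t$.
\end{proof}

The two bounds match. Fix $0<\theta\le1/2$, and let $\tau^*(n,p)$ be
the largest median of $\tau$ over all monotonic $f$ on $n$ agents and
all initial profiles, when $\rho$ is uniform on $[1-\theta,1]$.

\begin{theorem}\label{threshold}
For all $n$ and $p\in(0,1/2]$,
\[
\frac{e^{cnp^2}}{4n}-2\ \le\ \tau^*(n,p)\ \le\
\Bigl(\frac{n}{\theta p}\Bigr)^Ce^{Cnp^2/\theta}.
\]
In particular, if $p\ge n^{-O(1)}$, then $\tau^*(n,p)$ is polynomially
bounded iff $p=O(\sqrt{\log n/n})$. The same holds for majority rule
on undirected networks.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{smoothed} with $\varepsilon=1/2$, and average
Theorem~\ref{lower} over $\rho$.
\end{proof}

For $n^{-O(1)}\le p\le1/2$, we now have the following picture of the
worst case.
\begin{itemize}
\item For $p=O(n^{-2/3})$, convergence takes polynomial time both with
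a random bias and without a bias.
\item For $p=O(\sqrt{\log n/n})$, it takes polynomial time with a
random bias, with any prescribed constant probability below $1$.
\item For $p=\omega(\sqrt{\log n/n})$, a single undirected majority
network takes superpolynomial time for all biases in $[1/2,1]$.
\end{itemize}

\section{Related Work}

The closest work is \cite{Zhou13}, which gives the model and its
eventual convergence. Melliti et al.\ \cite{Melliti16} show that, in a
monotonic network, some equilibrium can always be reached by $n$
single revisions, while a prescribed one may need $2^{n/2}$. Aracena
et al.\ \cite{Aracena20} construct one sequence of $O(n^3)$ single
revisions that brings every monotonic network to an equilibrium. These
results use designed schedules. In our setting the schedule is random
and polynomially many agents may move together.

Another line of work concerns majority and threshold rules. On
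undirected networks, an energy function shows that sequential majority
evolution makes polynomially many changes, and that synchronous
evolution reaches period at most two in polynomial time \cite{Goles85}.
Theorem~\ref{lower} shows that the random process between these two
extremes can be far slower than either. Complex behavior was known for
designed block-sequential schedules \cite{Goles16}. Hoefer and Suri
\cite{HS12} give a distributed protocol under which concurrent revisions
converge quickly in symmetric $2\times2$ interaction games. On directed
networks, Chistikov et al.\ \cite{Chistikov20} prove that deciding
synchronous convergence is PSPACE-complete, and they ask what happens
under asynchrony.

Independent revision with a fixed probability is also studied for
cellular automata, where particular rules undergo phase transitions as
the probability varies; see the survey \cite{Fates14}. Convergence
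times for one revision at a time are known for DeGroot averaging
\cite{EPP22}, and for monotonic functions of freshly sampled agents
\cite{Mossel26}. Our upper bounds instead hold for all monotonic
functions on all fixed networks.

Several ideas are borrowed. Perturbing a worst-case instance at random
is the method of smoothed analysis \cite{ST04}, although we perturb
only one number and leave the network untouched. That monotonic systems
converge generically is a theme of Hirsch \cite{Hirsch85}, whose results
concern differential equations. Proposition~\ref{exchange} is similar
in spirit to the censoring inequality of Peres and Winkler \cite{PW13},
which compares update schedules in monotonic spin systems. Splitting
the coins is the sprinkling technique from percolation. The estimate on
irregular biases is the Hardy--Littlewood maximal inequality.

\section{Conclusion}

We asked how many simultaneous revisions belief evolution can absorb,
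for monotonic functions and revision probabilities at most $1/2$. Our
findings are as follows.
\begin{itemize}
\item With a random bias from a fixed interval, drawn after the network
and initial profile are chosen, the worst-case median convergence time
is $\exp(\Theta(np^2))$ up to factors polynomial in $n$ and $1/p$. The
critical number of revisions per round has order $\sqrt{n\log n}$.
\item Majority rule on undirected networks attains this exponent, with
or without a bias.
\item Without a bias, the expected time from every initial profile is
at most $\mathrm{poly}(n,1/p)\exp(O(np^{3/2}))$.
\item We have not located the threshold for the unbiased process. It
lies between $(\log n/n)^{2/3}$ and $(\log n/n)^{1/2}$, up to constant
factors. We conjecture that it is $n^{-1/2+o(1)}$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Aracena20} J.~Aracena, M.~Gadouleau, A.~Richard and L.~Salinas.
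Fixing monotone Boolean networks asynchronously. arXiv:1802.02068, 2018.

\bibitem{Chistikov20} D.~Chistikov, G.~Lisowski, M.~Paterson and
P.~Turrini. Convergence of opinion diffusion is PSPACE-complete. In
{\em AAAI}, 2020.

\bibitem{EPP22} D.~Elboim, Y.~Peres and R.~Peretz. The asynchronous
DeGroot dynamics. arXiv:2209.05764, 2022.

\bibitem{Fates14} N.~Fat\`es. A guided tour of asynchronous cellular
automata. arXiv:1406.0792, 2014.

\bibitem{Goles85} E.~Goles-Chacc, F.~Fogelman-Souli\'e and D.~Pellegrin.
Decreasing energy functions as a tool for studying threshold networks.
{\em Discrete Applied Mathematics}, 12, 1985.

\bibitem{Goles16} E.~Goles, P.~Montealegre, V.~Salo and I.~T\"orm\"a.
PSPACE-completeness of majority automata networks. {\em Theoretical
Computer Science}, 609, 2016.

\bibitem{Hirsch85} M.~W.~Hirsch. Systems of differential equations that
are competitive or cooperative II: Convergence almost everywhere.
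{\em SIAM Journal on Mathematical Analysis}, 16, 1985.

\bibitem{HS12} M.~Hoefer and S.~Suri. Dynamics in network interaction
games. {\em Distributed Computing}, 25, 2012.

\bibitem{Melliti16} T.~Melliti, D.~Regnault, A.~Richard and S.~Sen\'e.
Asynchronous simulation of Boolean networks by monotone Boolean
networks. arXiv:1606.05172, 2016.

\bibitem{MS56} E.~F.~Moore and C.~E.~Shannon. Reliable circuits using
less reliable relays. {\em Journal of the Franklin Institute}, 262, 1956.

\bibitem{Mossel26} E.~Mossel. Consensus times for monotone aggregation
dynamics. arXiv:2609.04468, 2026.

\bibitem{PW13} Y.~Peres and P.~Winkler. Can extra updates delay mixing?
{\em Communications in Mathematical Physics}, 323, 2013.

\bibitem{ST04} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of
algorithms: Why the simplex algorithm usually takes polynomial time.
{\em Journal of the ACM}, 51, 2004.

\bibitem{Zhou13} Y.~Zhou. Majority rule for belief evolution in social
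networks. arXiv:1309.0659, 2013.

\end{thebibliography}

\end{document}
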